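# A Short Proof of Convergence for META-STORM

Claude

*Autonomous unpublished manuscript*

## Abstract

META-STORM and META-STORM-SG, due to Liu, Nguyen, Nguyen, Ene and Nguyen, are fully adaptive variance-reduced methods for non-convex stochastic optimization. They converge at the rate $\widetilde O(T^{-1/2}+\sigma^{1/3}T^{-1/3})$ even when the objective is unbounded above. The original analysis treats the two methods separately, and for each it uses a stopping time and two families of weighted error estimates. We give one short, self-contained proof for both. The main step adds a constant to the weight in the error potential, after which the error recursion telescopes from the first iteration. A single error estimate then suffices for every step size exponent. The proof recovers the original guarantees, extends them to all exponents $p\in(0,\frac12]$, and improves their dependence on the noise bound.

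## 1 Introduction

We are concerned with finding approximate stationary points of

$$
\min_{x\in\mathbb R^d}F(x):=\mathbb E_{\xi\sim\mathcal D}[f(x,\xi)],
$$

where $F$ need not be convex and is accessed through the sampled gradients $\nabla f(x,\xi)$.

Under averaged smoothness, variance reduction finds a point with gradient norm $O(T^{-1/3})$ using $T$ samples [FLLZ18], and this order is optimal [ACD+23]. STORM [CO19] reaches it, up to logarithms, with a momentum recursion in place of large batches. STORM+ [LKC21] needs no knowledge of the problem parameters, but its analysis assumes that $F$ is bounded. Liu et al. [LNN+22] removed that assumption with META-STORM and META-STORM-SG.

Their proof is long, mainly because the momentum parameter is random. It can fall quickly in the early iterations, and in META-STORM it is also correlated with the noise that it multiplies. The first effect is handled by a separate analysis up to a stopping time. The second requires a correction both in that analysis and in the analysis of the full run.

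**Our contributions:** We prove the main theorems of [LNN+22] for the same algorithms under the same assumptions. The proof consists of one telescoping estimate in expectation (Lemma B.2), three pathwise inequalities (Lemma B.3), and a short argument combining them. It uses no result from the literature beyond textbook inequalities. Table 1 compares the two analyses.

**Table 1.** The two analyses. The last two rows give the order of the coefficient of $\log(1+\sigma^2T)$ in the rate, for $p=\frac12$ and $\beta\ge1$. The parameters are defined in Sections 1.2 and 2.

| | [LNN+22] | This paper |
|---|---|---|
| Stopping times | one per algorithm | none |
| Summations of the error recursion | two per algorithm | one in total |
| Range of $p$, META-STORM-SG | $[\frac14,\frac12]$ | $(0,\frac12]$ |
| Range of $p$, META-STORM | $[\frac{3-\sqrt7}{2},\frac12]$ | $(0,\frac12]$ |
| Coefficient, META-STORM-SG | $(1+\widehat G^2)\beta$ | $(1+\widehat G)(\beta+\widehat G)$ |
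| Coefficient, META-STORM | $(1+\widehat\sigma^3)\beta$ | $(1+\widehat\sigma)(\beta+\widehat\sigma)$ |

### 1.1 Related work

**Analyses of recursive momentum:** The error recursion, and the use of a weighted squared error as a potential, come from [CO19]. There, an offset in the step size makes the weights grow slowly, but choosing it requires the problem parameters. Our shift plays a similar role and appears only in the analysis. The stopping time argument that it replaces goes back to [LKC21].

The closest work is [LNN+22], which contains the only earlier proof of these theorems that we know of. We keep several of its ideas:

- bounding the true gradients through the estimates and their errors;
- writing the descent inequality in terms of the estimates;
- weighting the errors by the square root of the momentum parameter;
- shifting the index of that parameter to obtain a martingale difference;
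- charging the noise to the sum that defines the momentum;
- finishing with Hölder's inequality.

The logarithmic sums and self-bounding inequalities are standard in analyses of AdaGrad [WWB19, LO19].

**Other adaptive variance-reduced methods:** Ada-STORM [JYWZ24] attains $O(T^{-1/3})$ under bounded variance and averaged smoothness. It uses a deterministic momentum parameter, and its stated rate does not improve when $\sigma=0$. The methods of [JWY+26, Jia26] adapt to wider classes of oracles by combining several normalized estimators. OptMuon [Yua26] keeps a random momentum parameter and slows its decay with a running maximum. Its analysis also uses errors weighted by the square root of that parameter, and its variance-reduced rate assumes bounded gradients and smooth sample functions. These results concern other algorithms and do not give the theorems below.

### 1.2 Problem definition and assumptions

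Throughout, $\|\cdot\|$ is the Euclidean norm and $\xi_1,\xi_2,\dots$ are independent samples from $\mathcal D$. We number the assumptions as in [LNN+22]. Each is required for all $x,y\in\mathbb R^d$ and, where relevant, for all $\xi,\xi'$ in the support of $\mathcal D$.

**1. Finite infimum:** $F^*:=\inf F>-\infty$. We write $\Delta:=F(x_1)-F^*$.

**2. Unbiasedness and bounded variance:** $\mathbb E_\xi\nabla f(x,\xi)=\nabla F(x)$ and $\mathbb E_\xi\|\nabla f(x,\xi)-\nabla F(x)\|^2\le\sigma^2$.

**3. Averaged smoothness:** $\mathbb E_\xi\|\nabla f(x,\xi)-\nabla f(y,\xi)\|^2\le\beta^2\|x-y\|^2$.

**4. Bounded gradients:** $\|\nabla f(x,\xi)\|\le\widehat G$.

**5. Bounded gradient differences:** $\|\nabla f(x,\xi)-\nabla f(x,\xi')\|\le2\widehat\sigma$.

For META-STORM-SG we assume 1–4 and set $\nu:=2\widehat G$. For META-STORM we assume 1–3 and 5 and set $\nu:=2\widehat\sigma$.

## 2 The algorithms and their guarantees

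Both algorithms take a point $x_1$ and parameters $a_0,b_0,\eta>0$ and $p\in(0,\frac12]$. They start from $d_1=\nabla f(x_1,\xi_1)$ and, for $t=1,\dots,T$, compute

$$
x_{t+1}=x_t-\frac{\eta}{b_t}d_t,\qquad
d_{t+1}=\nabla f(x_{t+1},\xi_{t+1})+(1-a_{t+1})\big(d_t-\nabla f(x_t,\xi_{t+1})\big).
$$

The output $x_{\rm out}$ is drawn uniformly from $x_1,\dots,x_T$. The momentum parameter and the step size are given by

$$
a_t=S_t^{-2/3},\quad S_t=1+\frac1{a_0^2}\sum_{i=1}^{t-1}g_i,
\qquad
b_t=\frac{B_t^{\,p}}{\alpha_t^{(1-p)/2}},\quad B_t=b_0^{1/p}+\sum_{i=1}^t\|d_i\|^2 .
$$

The algorithms differ only in $g_t$ and $\alpha_t$:

$$
\begin{array}{lll}
\text{META-STORM-SG:} & g_t=\|\nabla f(x_t,\xi_t)\|^2, & \alpha_t=a_{t+1};\\[2pt]
\text{META-STORM:} & g_t=\|\nabla f(x_t,\xi_t)-\nabla f(x_t,\xi_{t+1})\|^2, & \alpha_t=a_t.
\end{array}
$$

The symbol $\lesssim$ hides a factor that depends only on $a_0,b_0,\eta,p$. In particular, the factor is absolute when $p=\frac12$ and $a_0=b_0=\eta=1$. We state the case $p=\frac12$ here and the general case in Theorem B.1. Put

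$$
\kappa:=(1+\nu)(1+\nu+\beta),\qquad
W:=\Delta+\frac{\nu^4}{\kappa}+\kappa\log(2\kappa)=O\big(\Delta+\kappa\log(2\kappa)\big).
$$

**Theorem 2.1.** *Suppose that Assumptions 1–4 hold. For every $T\ge1$, META-STORM-SG with $p=\frac12$ satisfies*

$$
\mathbb E\|\nabla F(x_{\rm out})\|^{2/3}\lesssim
\frac{W\,\mathbf 1[(\sigma^2T)^{1/3}\le W]}{T^{1/3}}
+\big(W+\kappa\log(1+\sigma^2T)\big)^{2/3}\Big(\frac1{T^{1/3}}+\frac{\sigma^{2/9}}{T^{2/9}}\Big).
$$

**Theorem 2.2.** *Suppose that Assumptions 1–3 and 5 hold. For every $T\ge1$, META-STORM with $p=\frac12$ satisfies*

$$
\mathbb E\|\nabla F(x_{\rm out})\|^{6/7}\lesssim
\big(W+\kappa\log(1+\sigma^2T)\big)^{6/7}\Big(\frac1{T^{3/7}}+\frac{\sigma^{2/7}}{T^{2/7}}\Big).
$$

Markov's inequality turns these into bounds on the gradient norm.

**Corollary 2.3.** *Let $\delta\in(0,1)$. In the setting of Theorem 2.2, with probability at least $1-\delta$,*

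$$
\|\nabla F(x_{\rm out})\|\lesssim\frac{W+\kappa\log(1+\sigma^2T)}{\delta^{7/6}}\Big(\frac1{T^{1/2}}+\frac{\sigma^{1/3}}{T^{1/3}}\Big).
$$

*In the setting of Theorem 2.1, the same holds with $\delta^{3/2}$ in place of $\delta^{7/6}$ once $\sigma^2T>W^3$.*

These statements contain Theorems 2.1 and 2.3 of [LNN+22] and their corollaries. The proofs in that paper work with $\max\{\beta,1\}$, so its $O(\cdot)$ bounds are to be read with $\beta\ge1$ and with logarithms of problem parameters at least $1$. For $\beta\ge1$ we have $\kappa=O((1+\nu^2)\beta)$. Hence $\kappa$ is at most a constant times their coefficient $\kappa_2$, which is $(1+\widehat G^2)\beta$ or $(1+\widehat\sigma^3)\beta$, and $W=O(\Delta+\kappa_2\log(2\kappa_2))$. We do not treat META-STORM-NA, the variant with deterministic momentum in their appendix.

## 3 Overview of main ideas and analysis

Let $\epsilon_t:=d_t-\nabla F(x_t)$ and

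$$
\mathbf H_T:=\sum_{t=1}^T\|\nabla F(x_t)\|^2,\qquad
\mathbf D_T:=\sum_{t=1}^T\|d_t\|^2,\qquad
\mathbf E_T:=\sum_{t=1}^T\|\epsilon_t\|^2 .
$$

Since $\mathbf H_T\le2\mathbf D_T+2\mathbf E_T$, it is enough to control the last two sums. Three observations make this short.

**A shifted weight removes the stopping time:** The squared error contracts by about $1-a_t$ in each step. If it is weighted by $a_t^{-1/2}$, the contraction gains about $\sqrt{a_t}\|\epsilon_t\|^2$. The growth of the weight costs up to $ca_t\|\epsilon_t\|^2$, where $c$ bounds the increments of $S_t$. The cost can exceed the gain until $a_t$ falls to order $c^{-2}$, which is why [LNN+22] analyzes that initial phase separately. We use the weight $a_t^{-1/2}+4c$. The constant leaves the growth unchanged and adds a multiple of $ca_t$ to the gain, which pays the cost at every step.

**Convexity isolates the correlation:** Expanding $\|\epsilon_{t+1}\|^2$ and dividing by a power of $a_{t+1}$ produces cross terms that are nonlinear in $a_{t+1}$. We first use convexity to move the contraction to the left side, and only then multiply by a weight known at time $t$. The cross term is now linear in $a_{t+1}$, and one use of Young's inequality replaces $a_{t+1}$ by $a_t$.

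**One weighted error sum serves every $p$:** In terms of $w_t=\sqrt{\alpha_t}B_t$, the progress made by a step is proportional to $w_t^{1-p}$, and its contribution to the weighted error is proportional to $w_t^{1-2p}$. The first dominates unless $w_t$ is small, and the steps with small $w_t$ cost only a logarithm in total. This bounds the single random variable $\sqrt{a_{T+1}}(B_T+\mathbf E_T)$. We never need to ask which of $\mathbf D_T$ and $\mathbf E_T$ is larger. Nor do we need to estimate $\mathbb E\,\mathbf D_T^{1-2p}$, which is the step that restricts $p$ in [LNN+22].

The complete proof is in Appendices A and B.

## 4 Conclusion

A single shifted potential controls the estimation error of both META-STORM and META-STORM-SG from the first iteration onward. Together with the descent inequality, it gives their noise-adaptive rates for every $p\in(0,\frac12]$. Like the original proof, ours uses the almost sure bound on the noise and keeps the factor $\log(1+\sigma^2T)$.

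## References

[ACD+23] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming* 199:165–214, 2023.

[CO19] A. Cutkosky, F. Orabona. Momentum-based variance reduction in non-convex SGD. *NeurIPS*, 2019.

[FLLZ18] C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.

[Jia26] W. Jiang. Adaptive variance reduction under heavy-tailed gradient noise. arXiv:2612.48054.

[JWY+26] W. Jiang, Y. Wang, S. Yang, L. Zhang, Z. Li. Adaptive variance reduction across smoothness and noise conditions. arXiv:2610.13799.

[JYWZ24] W. Jiang, S. Yang, Y. Wang, L. Zhang. Adaptive variance reduction for stochastic optimization under weaker assumptions. *NeurIPS*, 2024.

[LKC21] K. Y. Levy, A. Kavis, V. Cevher. STORM+: Fully adaptive SGD with recursive momentum for nonconvex optimization. *NeurIPS*, 2021.

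[LNN+22] Z. Liu, T. D. Nguyen, T. H. Nguyen, A. Ene, H. L. Nguyen. META-STORM: Generalized fully-adaptive variance reduced SGD for unbounded functions. arXiv:2209.14853.

[LO19] X. Li, F. Orabona. On the convergence of stochastic gradient descent with adaptive stepsizes. *AISTATS*, 2019.

[WWB19] R. Ward, X. Wu, L. Bottou. AdaGrad stepsizes: Sharp convergence over nonconvex landscapes. *ICML*, 2019.

[Yua26] G. Yuan. OptMuon: Closed-loop orthogonalized momentum methods for stochastic optimization with zero-noise optimality. arXiv:2606.08783.

## A Notation and basic facts

Let $\mathcal F_t$ be the $\sigma$-algebra generated by $\xi_1,\dots,\xi_t$, and write $\mathbb E_t:=\mathbb E[\,\cdot\mid\mathcal F_t]$. In both algorithms $a_t$, $\epsilon_t$ and $x_{t+1}$ are $\mathcal F_t$-measurable, and $a_{t+1}\le\alpha_t\le a_t\le a_1=1$ for $t\ge1$. Define

$$
u_t:=\nabla f(x_t,\xi_t)-\nabla F(x_t),\qquad
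v_{t+1}:=\nabla f(x_t,\xi_{t+1})-\nabla F(x_t),\qquad
Z_{t+1}:=u_{t+1}-v_{t+1}.
$$

The update of $d_t$ then reads

$$
\epsilon_1=u_1,\qquad \epsilon_{t+1}=(1-a_{t+1})(\epsilon_t+Z_{t+1})+a_{t+1}u_{t+1}. \tag{1}
$$

By Assumptions 2 and 3 and Jensen's inequality, $\nabla F$ is $\beta$-Lipschitz. Since centering does not increase a second moment, the same assumptions give

$$
\mathbb E_tu_{t+1}=\mathbb E_tv_{t+1}=0,\qquad \mathbb E_t\|Z_{t+1}\|^2\le\beta^2\|x_{t+1}-x_t\|^2. \tag{2}
$$

Assumption 4 or 5 gives $\|u_t\|\le\nu$, $\|v_{t+1}\|\le\nu$ and $g_t\le\nu^2$. As $b_t\ge b_0$, induction on $t$ shows that each $x_t$ and $\epsilon_t$ is a bounded random vector. All expectations below are therefore finite.

The proof uses the weighted error, the weighted movement and the progress,

$$
\mathcal A:=\sum_{t=1}^T\sqrt{a_t}\,\|\epsilon_t\|^2,\qquad
\mathcal M:=\sum_{t=1}^T\frac{\|x_{t+1}-x_t\|^2}{\sqrt{a_t}},\qquad
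\mathcal P:=\sum_{t=1}^T\frac{\|d_t\|^2}{b_t},
$$

together with $L:=1+\log S_{T+1}+\log(B_T/B_0)\ge1$, where $B_0=b_0^{1/p}$.

We need three scalar inequalities:

$$
\sum_{t=1}^T\frac{y_t-y_{t-1}}{y_t}\le\log\frac{y_T}{y_0}\qquad(y_t>0), \tag{3}
$$

$$
m\log y\le y+m\log m\qquad(m,y>0), \tag{4}
$$

$$
\mu w^{\theta}\le w^{\theta+p}+\mu^{1+\theta/p}\qquad(\mu>0,\ w\ge0,\ \theta\ge0). \tag{5}
$$

The first two follow from $\log x\le x-1$, applied to $y_{t-1}/y_t$ and to $y/m$. In (5), the first term on the right suffices when $w^p\ge\mu$, and the second suffices otherwise.

## B Analysis of both algorithms for general $p$

**Theorem B.1.** *Let $p\in(0,\frac12]$ and $T\ge1$. Fix any $\lambda\ge(1+\nu)(1+\beta)$ and set*

$$
\Lambda:=\lambda^{\frac{1-p}{p}},\qquad
K_0:=\Delta+\frac{\nu^4}{\lambda}+\Lambda\log(2\lambda),\qquad
K:=K_0+\Lambda\log(1+\sigma^2T).
$$

*(a) Under Assumptions 1–3 and 5, with $\hat p=\frac{3(1-p)}{4-p}$, META-STORM satisfies*

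$$
\mathbb E\,\mathbf H_T^{\hat p}\lesssim K^{\frac{\hat p}{1-p}}(1+\sigma^2T)^{\hat p/3}.
$$

*(b) Under Assumptions 1–4, with $\hat p=\frac{2(1-p)}{3}$, META-STORM-SG satisfies*

$$
\mathbb E\,\mathbf H_T^{\hat p}\lesssim K_0\,\mathbf 1\big[(\sigma^2T)^{\hat p}\le K_0\big]+K^{\frac{\hat p}{1-p}}(1+\sigma^2T)^{\hat p/3}.
$$

By concavity, $\mathbb E\|\nabla F(x_{\rm out})\|^{2\hat p}\le T^{-\hat p}\,\mathbb E\,\mathbf H_T^{\hat p}$. Taking $p=\frac12$ and $\lambda=\kappa$, so that $\Lambda=\kappa$ and $K_0=W$, gives Theorems 2.1 and 2.2.

For general $p$, take $\lambda=(1+\nu)(1+\beta)$ and suppress the dependence on $\nu$. For $\beta\ge1$ this gives

$$
K^{\frac{\hat p}{1-p}}=O\Big(\Delta^{\frac{\hat p}{1-p}}+\beta^{\frac{\hat p}{p}}\log^{\frac{\hat p}{1-p}}(2\beta)+\beta^{\frac{\hat p}{p}}\log^{\frac{\hat p}{1-p}}(1+\sigma^2T)\Big).
$$

These are the rates stated for general $p$ in the appendix of [LNN+22], with the same exponents $\hat p$.

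### B.1 Analysis of $\mathbf E_T$

**Lemma B.2.** *Let $c:=1+\nu^2/a_0^2$. For both algorithms,*

$$
\mathbb E\mathcal A\le c\,\big(96\nu^2+20\beta^2\,\mathbb E\mathcal M+40a_0^2\,\mathbb E\log S_{T+1}\big).
$$

*In particular, $\mathbb E\mathcal A\lesssim\nu^4+\lambda^2\,\mathbb E[\mathcal M+L]$.*

*Proof.* Fix $t$ and write $a,u,Z$ for $a_{t+1},u_{t+1},Z_{t+1}$. By (1), $\epsilon_{t+1}$ is the convex combination $(1-a)(\epsilon_t+Z+au)+a\cdot(au)$. Apply the convexity of $\|\cdot\|^2$ and multiply by $1+a$. Since $(1+a)(1-a)\le1$ and $(1+a)a\le2$,

$$
\begin{aligned}
(1+a)\|\epsilon_{t+1}\|^2&\le\|\epsilon_t+Z+au\|^2+2a^2\|u\|^2\\
&\le\|\epsilon_t\|^2+2\langle\epsilon_t,Z+au\rangle+2\|Z\|^2+4a^2\|u\|^2 .
\end{aligned}
$$

Replacing $a$ by $a_t$ in the inner product costs at most $2(a_t-a)\nu\|\epsilon_t\|\le(a_t-a)\big(\frac12\|\epsilon_t\|^2+2\nu^2\big)$. Hence

$$
(1+a)\|\epsilon_{t+1}\|^2\le\Big(1+\frac{a_t}2\Big)\|\epsilon_t\|^2+2\langle\epsilon_t,Z+a_tu\rangle+2\|Z\|^2+4a^2\|u\|^2+2\nu^2(a_t-a). \tag{6}
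$$

Define the weight and the potential

$$
\phi_t:=a_t^{-1/2}+4c\le5c\,a_t^{-1/2},\qquad \Phi_t:=\phi_t\Big(1+\frac{a_t}2\Big)\|\epsilon_t\|^2 .
$$

The weight grows by $\phi_{t+1}-\phi_t=S_{t+1}^{1/3}-S_t^{1/3}\le(S_{t+1}-S_t)/S_{t+1}^{2/3}\le ca$. Therefore

$$
\phi_t(1+a)\ \ge\ \phi_{t+1}(1+a)-2ca\ =\ \phi_{t+1}\Big(1+\frac a2\Big)+\frac{\sqrt a}2. \tag{7}
$$

Multiply (6) by the $\mathcal F_t$-measurable weight $\phi_t$ and take expectations. The inner product has mean zero by (2). Using (7) on the left, and (2) and $a^2/\sqrt{a_t}\le1/S_{t+1}$ on the right, we obtain

$$
\mathbb E\Big[\Phi_{t+1}-\Phi_t+\tfrac12\sqrt{a_{t+1}}\|\epsilon_{t+1}\|^2\Big]
\le10c\,\mathbb E\Big[\beta^2\frac{\|x_{t+1}-x_t\|^2}{\sqrt{a_t}}+\frac{2\|u_{t+1}\|^2}{S_{t+1}}+\nu^2\frac{a_t-a_{t+1}}{\sqrt{a_t}}\Big].
$$

Sum over $t=1,\dots,T-1$. The initial terms satisfy $\Phi_1+\frac12\|\epsilon_1\|^2\le8c\nu^2$. The last fraction is at most $2(\sqrt{a_t}-\sqrt{a_{t+1}})$, so it sums to at most $2$. Thus

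$$
\tfrac12\mathbb E\mathcal A\le28c\nu^2+10c\beta^2\,\mathbb E\mathcal M+20c\sum_{t=1}^T\mathbb E\frac{\|u_t\|^2}{S_t}. \tag{8}
$$

It remains to bound the last sum. For both algorithms, $\mathbb E[\|u_t\|^2/S_t]\le\mathbb E[g_t/S_t]$:

- In META-STORM, $S_t$ is $\mathcal F_t$-measurable and $\mathbb E_tg_t=\mathbb E_t\|u_t-v_{t+1}\|^2\ge\|u_t\|^2$.
- In META-STORM-SG, $S_t$ is $\mathcal F_{t-1}$-measurable and $\mathbb E_{t-1}g_t=\|\nabla F(x_t)\|^2+\mathbb E_{t-1}\|u_t\|^2$.

Finally, $g_t=a_0^2(S_{t+1}-S_t)\le\nu^2$ and (3) give

$$
\sum_{t=1}^T\frac{g_t}{S_t}\le\sum_{t=1}^T\frac{g_t}{S_{t+1}}+\nu^2\sum_{t=1}^T\Big(\frac1{S_t}-\frac1{S_{t+1}}\Big)\le a_0^2\log S_{T+1}+\nu^2 .
$$

Substituting into (8) proves the first claim. The second follows from $c\nu^2\lesssim1+\nu^4$ and $c(1+\beta^2)\lesssim\lambda^2$. ∎

### B.2 Analysis of $\mathbf D_T$

**Lemma B.3.** *For both algorithms and every $\mu>0$, the following hold on every sample path:*

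$$
\eta\mathcal P\le\Delta+\frac{\mathcal A}{2\lambda}+\lambda\mathcal M, \tag{9}
$$

$$
\mu\mathcal M\le\eta^2\big(\mathcal P+\mu^{\frac{1-p}p}L\big), \tag{10}
$$

$$
\big(\sqrt{a_{T+1}}\,B_T\big)^{1-p}\le\mathcal P+B_0^{1-p}. \tag{11}
$$

*Proof.* Smoothness and $\nabla F(x_t)=d_t-\epsilon_t$ give

$$
\begin{aligned}
F(x_{t+1})-F(x_t)+\frac{\eta\|d_t\|^2}{b_t}
&\le\|\epsilon_t\|\,\|x_{t+1}-x_t\|+\frac\beta2\|x_{t+1}-x_t\|^2\\
&\le\frac{\sqrt{a_t}\|\epsilon_t\|^2}{2\lambda}+\frac{\lambda\|x_{t+1}-x_t\|^2}{\sqrt{a_t}}.
\end{aligned}
$$

The second line uses Young's inequality and $\beta\le\lambda/\sqrt{a_t}$. Summing over $t$ proves (9).

Let $w_t:=\sqrt{\alpha_t}B_t$ and $\ell_t:=\|d_t\|^2/B_t$. By the definition of $b_t$ and $\alpha_t\le a_t$,

$$
\frac{\|d_t\|^2}{b_t}=\ell_tw_t^{1-p},\qquad
\frac{\|x_{t+1}-x_t\|^2}{\sqrt{a_t}}\le\frac{\eta^2\|d_t\|^2}{\sqrt{\alpha_t}\,b_t^2}=\eta^2\ell_tw_t^{1-2p}.
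$$

Now (10) follows from (5) with $\theta=1-2p$, because $\sum_t\ell_t\le L$ by (3).

Lastly, $b_t\le B_T^{\,p}/a_{T+1}^{(1-p)/2}$ for all $t\le T$. Therefore

$$
\mathcal P\ge a_{T+1}^{(1-p)/2}\,\frac{B_T-B_0}{B_T^{\,p}}\ge\big(\sqrt{a_{T+1}}\,B_T\big)^{1-p}-B_0^{1-p},
$$

which is (11). ∎

### B.3 Combining the bounds and the final proof

*Proof of Theorem B.1.* Define

$$
R:=B_T+\mathbf E_T,\qquad X:=\sqrt{a_{T+1}}\,R=\frac{R}{S_{T+1}^{1/3}},\qquad
V:=1+\sum_{t=1}^T\big(\|u_t\|^2+\|v_{t+1}\|^2\big).
$$

Then $\mathbf H_T\le2R$ and $\mathbb EV\le1+2\sigma^2T$. Note also that $1\le\lambda\le\Lambda$.

**Step 1: bounding $X$ in terms of $L$.** By (9) and Lemma B.2, there is a constant $C=C(a_0,\eta)$ such that

$$
\mathbb E\big[\mathcal P+\mathcal A/\lambda\big]\le C\big(\Delta+\nu^4/\lambda+\lambda\,\mathbb E\mathcal M+\lambda\,\mathbb EL\big).
$$

With $\mu=2C\eta^2\lambda$, inequality (10) reads $C\lambda\mathcal M\le\frac12\mathcal P+\frac12\mu^{(1-p)/p}L$. Moving $\frac12\mathbb E\mathcal P$ to the left gives $\mathbb E[\mathcal P+\mathcal A/\lambda]\lesssim K_0+\Lambda\,\mathbb EL$.

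Since $a_t$ is nonincreasing, $\sqrt{a_{T+1}}\,\mathbf E_T\le\mathcal A$. By (11), and by (5) with $\mu=\lambda$ and $\theta=1-p$,

$$
X^{1-p}\le\big(\sqrt{a_{T+1}}B_T\big)^{1-p}+\mathcal A^{1-p}\le B_0^{1-p}+\mathcal P+\mathcal A/\lambda+\Lambda .
$$

Consequently,

$$
\mathbb EX^{1-p}\lesssim K_0+\Lambda\,\mathbb EL. \tag{12}
$$

**Step 2: recovering $R$ from $X$.** In META-STORM, $g_t=\|u_t-v_{t+1}\|^2$, so $S_{T+1}\lesssim V$. In META-STORM-SG, $g_t=\|d_t-\epsilon_t+u_t\|^2$, so $S_{T+1}\lesssim\max\{V,R\}$. We substitute these bounds into $R=XS_{T+1}^{1/3}$. Since $R\lesssim XR^{1/3}$ implies $R\lesssim X^{3/2}$, we obtain

$$
R\lesssim\begin{cases}XV^{1/3}&\text{for META-STORM},\\ XV^{1/3}+X^{3/2}&\text{for META-STORM-SG}.\end{cases} \tag{13}
$$

**Step 3: eliminating $L$.** By Step 2, both $B_T$ and $S_{T+1}$ are $\lesssim V(1+X)^{3/2}$ in either algorithm. Hence $L\lesssim1+\log V+\log(1+X^{1-p})$. Let $y:=1+\mathbb EX^{1-p}$. Jensen's inequality and (12) give

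$$
y\le C'(K+\Lambda\log y)
$$

for some $C'=C'(a_0,b_0,\eta,p)$. By (4) with $m=2C'\Lambda$, we have $C'\Lambda\log y\le y/2+C'\Lambda\log(2C'\Lambda)$. The last term is $\lesssim K_0$, so

$$
\mathbb EX^{1-p}\lesssim K. \tag{14}
$$

**Step 4: taking moments.** Both values of $\hat p$ satisfy $\frac{\hat p}{1-p}+\frac{\hat p}3\le1$. Hölder's inequality and (14) therefore give

$$
\mathbb E\big[(XV^{1/3})^{\hat p}\big]\le\big(\mathbb EX^{1-p}\big)^{\frac{\hat p}{1-p}}(\mathbb EV)^{\hat p/3}\lesssim K^{\frac{\hat p}{1-p}}(1+\sigma^2T)^{\hat p/3}.
$$

Together with $\mathbf H_T\le2R$ and (13), this proves (a).

For (b), inequality (13) contributes the additional term $\mathbb EX^{3\hat p/2}=\mathbb EX^{1-p}\lesssim K$. Put $z:=(\sigma^2T)^{\hat p}$. By (4),

$$
\hat p\,\Lambda\log(1+\sigma^2T)\le\Lambda\log(1+z)\le1+z+\Lambda\log\Lambda,
$$

so $K\lesssim K_0+z$. If $z\le K_0$, then $K\lesssim K_0$, which is the first term in (b). Otherwise $K\lesssim z$, and so

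$$
K\lesssim K^{2/3}z^{1/3}=K^{\frac{\hat p}{1-p}}(\sigma^2T)^{\hat p/3},
$$

which is at most the second term. This proves (b). ∎
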